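# The price of low dimension in discriminant analysis with ordered categories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vertex discriminant analysis separates $k$ classes by minimizing a convex loss in $k-1$ dimensions. Its authors asked how an ordering of the classes should be exploited. We determine how many dimensions a convex loss needs if excess classification error is to be bounded by a constant times the power $1/\theta$ of excess loss, where $\theta>1$. We assume that the class probabilities are unimodal. We also assume that neighboring probabilities, apart from one pair at the mode, differ by at least a fixed, sufficiently small fraction of their range. For total orders and trees on $k\ge3$ classes the answer is exact. It depends on $\theta$ only through $r=\lceil\theta\rceil-1$, and it equals the number of comparisons of neighbors needed to find the mode in $r$ rounds, with at least two in the first round. Thus 1000 ordered classes need 999 dimensions for a square root bound, but only 62 for the power 0.49. For arbitrary connected partial orders, with the separation imposed on all pairs of classes, we determine the least dimension within a factor of 2.

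## 1. Introduction

A convex loss for discriminant analysis is judged in part by two numbers. The first is its dimension, the number of functions that must be fitted. The second is its exponent, which tells how fast classification error approaches the Bayes error as expected loss approaches its minimum. This paper describes how one number is traded for the other when the categories are ordered.

Vertex discriminant analysis (VDA) codes $k$ classes by the corners of a regular simplex in $\mathbb R^{k-1}$ [Lange and Wu (2008)]. Wu and Lange (2010) prove its Fisher consistency and count its economy of dimension among its merits. They close by doubting that the simplex is the right code for ordered or partially ordered categories, and they suggest a line for three ordered classes. Between the line and the simplex lie all the intermediate dimensions. We ask what the best convex loss can guarantee in each of them.

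Dimension and exponent have mostly been studied apart. Ramaswamy and Agarwal (2016) show that consistency for all class probabilities requires $k-1$ dimensions. Their method inspects the geometry at a single probability vector, as do its refinement by Finocchiaro, Frongillo and Waggoner (2021) and its recent application by Zhang (2026). Fewer dimensions suffice when one class dominates [Agarwal and Agarwal (2015); Nueve et al. (2024)]. One dimension suffices for ordered classes if mistakes are charged by absolute distance [Pedregosa, Bach and Gramfort (2017)], but the target is then the median class rather than the most probable one.

Inequalities between excess error and excess loss go back to Zhang (2004) and Bartlett, Jordan and McAuliffe (2006). Least squares on the simplex code obeys a square root bound [Mroueh et al. (2012)]. Consistent polyhedral losses obey linear bounds, while smooth, strongly convex losses cannot beat the square root [Frongillo and Waggoner (2021)]. Osokin, Bach and Lacoste-Julien (2017) relate the constant in the bound for quadratic loss to the space of permitted scores. We know of no published result that determines the least dimension as a function of the exponent.

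The paper makes four contributions. (a) We show that a convex loss of dimension $d$ and exponent at most $r+1$ conceals a search for the mode that uses $d$ linear measurements in $r$ rounds. (b) Conversely, we turn an $r$-round comparison search into a single convex loss with any exponent greater than $r$. (c) On the regular unimodal probabilities defined below, the resulting bounds coincide for total orders and trees. (d) Under a stronger separation assumption, they agree within a factor of 2 for every connected partial order. The lower bounds assume no smoothness, symmetry, or existence of minimizers.

Section 2 formulates the problem and gives a small example. Section 3 states the main results, and Section 4 states the two reductions behind them. Section 5 discusses limitations. Complete proofs appear in the Appendix.

## 2. Convex losses for ordered categories

### 2.1. Losses and their exponents

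A *loss of dimension $d$* consists of a nonempty convex set $\mathcal C\subset\mathbb R^d$, convex functions $L_1,\dots,L_k:\mathcal C\to\mathbb R$ that are bounded below, and a Borel assignment rule $\psi:\mathcal C\to\{1,\dots,k\}$. A case of class $j$ with prediction $u$ incurs loss $L_j(u)$ and is assigned to class $\psi(u)$. In VDA, $L_j$ is the $\varepsilon$-insensitive distance to vertex $j$, and $\psi$ picks the closest vertex.

Let $\Delta$ be the set of probability vectors on the classes. A *mode* of a vector is a class at which it is largest. For $p\in\Delta$ put

$$
H(p)=\inf_u\sum_jp_jL_j(u),\qquad 
\rho(u,p)=\sum_jp_jL_j(u)-H(p).
$$

The loss has *exponent $\theta$* on a family $\mathcal U\subset\Delta$ if there is a constant $C$ with

$$
\max_jp_j-p_{\psi(u)}\le C\rho(u,p)^{1/\theta}
\qquad\text{for all }u\in\mathcal C,\ p\in\mathcal U. \tag{2.1}
$$

For $\theta\ge1$ this is equivalent to the familiar statement

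$$
\text{excess error of }\psi\circ f\ \le\ C\,(\text{excess expected loss of }f)^{1/\theta}
$$

for every measurable $f$ and every distribution whose conditional class probabilities $p(x)$ lie in $\mathcal U$. Jensen's inequality gives one direction, and a degenerate feature vector gives the other. Smaller exponents are better.

### 2.2. Order constraints

We represent the order by a connected graph $G$ that joins neighboring classes. A total order gives a path, a hierarchy gives a tree, and a partial order gives its Hasse diagram. A vector $p$ is *unimodal* if every nonempty set $\{j:p_j\ge c\}$ is connected in $G$. Write $\operatorname{osc}(p)=\max_jp_j-\min_jp_j$.

For $K\ge1$, let $\mathcal U_K(G)$ consist of the unimodal $p\in\Delta$ that satisfy

$$
|p_a-p_b|\ge \operatorname{osc}(p)/K \tag{2.2}
$$

for all neighboring pairs $\{a,b\}$, with at most one exception. The exceptional pair must contain a mode. We call such vectors *regular*. The smaller family $\mathcal U^*_K(G)$ is defined in the same way, using all pairs of distinct classes.

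Condition (2.2) restricts shape only. The two leading classes may tie, and $p$ may be arbitrarily close to uniform. For example, consider the adjacent-category model

$$
\log\frac{p_{j+1}(x)}{p_j(x)}=a(x)-b(x)t_j,\qquad t_1<\dots<t_{k-1},
$$

with $a$ and $b$ bounded and $b\ge0$. Here $p_{j+1}-p_j$ is within constant factors of $a-bt_j$. Only the threshold closest to $a/b$ can make this difference small relative to the others. The model therefore lies in $\mathcal U_K$ of the path for some $K$.

### 2.3. A toy example

Six ordered classes can be searched in two rounds. The signs of $p_3-p_2$ and $p_5-p_4$ tell which of the pairs $\{1,2\}$, $\{3,4\}$, $\{5,6\}$ holds the mode, and one more comparison finishes the job. A single convex loss on $\mathbb R^3$ can perform both rounds.

Write a prediction as $(u,v)$ with $u\in\mathbb R^2$. Put $a_3=-a_2=(1,0)$, $a_5=-a_4=(0,1)$, and $a_1=a_6=0$, so that $\sum_jp_ja_j=(p_3-p_2,\,p_5-p_4)$. Each quadrant of $u$ then indicates a pair of classes. The quadrant excluded by unimodality may indicate any pair. Let $t_j(u)$ be $-1$ and $1$ on the lower and upper members of the indicated pair, and $0$ otherwise. Define

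$$
L_j(u,v)=15\|u-a_j\|^2+\sqrt{[v-s(u)t_j(u)]^2+s(u)^2},
\qquad s(u)=\frac{u_1^2u_2^2}{u_1^2+u_2^2},
$$

with $s(0)=0$. The square root is the maximum of $\alpha v+[\gamma-\alpha t_j(u)]s(u)$ over $\alpha^2+\gamma^2\le1$. Lemma 3 of the Appendix, with $\beta=2$, therefore shows that $L_j$ is convex. It also shows that the minimizing $u$ has the signs of the two differences. If neither vanishes, differentiation at $v=0$ shows that the minimizing $v$ has the sign of the difference within the indicated pair.

The coordinate $v$ thus serves three different comparisons. The gate $s(u)$ closes wherever $v$ changes its meaning. It is also small when $p$ is nearly uniform, so errors in $v$ are then charged very little. Our lower bound shows that every convex loss that saves dimensions pays a price of this kind.

## 3. The least dimension

Throughout this section

$$
k\ge3,\qquad \theta>1,\qquad r=\lceil\theta\rceil-1,\qquad K\ge(2k)^{(r+1)^2}. \tag{3.1}
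$$

The condition on $K$ is needed only for the lower bounds. These bounds also apply to any larger family of probabilities.

### 3.1. Total orders and trees

Comparing the endpoints of an edge of a tree reveals the side on which the mode lies. For a subtree $I$, define $Q_t(I)=0$ if $I$ is a single class. Otherwise put $Q_0(I)=\infty$ and

$$
Q_t(I)=\min_E\Bigl\{|E|+\max_JQ_{t-1}(J)\Bigr\}. \tag{3.2}
$$

Here $E$ ranges over sets of edges of $I$, and $J$ over the components left by deleting $E$. This is the $t$-round form of the tree search of Ben-Asher, Farchi and Newman (1999) and Mozes, Onak and Weimann (2008). Let $d_r(G)$ be defined as $Q_r(G)$ is, except that the first set $E$ must contain at least two edges. Our main result follows.

**Proposition 1.** *Assume (3.1), and let $G$ be a tree. The least dimension of a convex loss with exponent $\theta$ on $\mathcal U_K(G)$ is exactly $d_r(G)$. For a total order this number is*

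$$
\min\Bigl\{\sum_{t=1}^r(n_t-1):\ n_1,\dots,n_r\text{ positive integers},\ n_1\ge3,\ \prod_{t=1}^rn_t\ge k\Bigr\}. \tag{3.3}
$$

When $k>2^r$, the minimum (3.3) lies between $r(k^{1/r}-1)$ and $rk^{1/r}$. Table 1 lists some values.

**Table 1.** *Least dimension for $k$ totally ordered classes under (3.1)*

| $k$ | $1<\theta\le2$ | $2<\theta\le3$ | $3<\theta\le4$ | $4<\theta\le5$ | $5<\theta\le6$ |
|---|---|---|---|---|---|
| 10 | 9 | 5 | 4 | 4 | 4 |
| 100 | 99 | 18 | 11 | 9 | 8 |
| 1000 | 999 | 62 | 27 | 19 | 15 |

A statistician who insists on the square root bound of least squares gains nothing from the order, since the full dimension of the simplex is still required. The slightest relaxation lowers the dimension to about $2\sqrt k$. No further gain occurs until the exponent passes 3. A line never suffices, even for three classes.

### 3.2. General partial orders

On a graph with cycles we compare sets of classes. For a connected set $I$, define $R_t(I)=0$ if $I$ is a single class. Otherwise put $R_0(I)=\infty$ and

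$$
R_t(I)=\min_{S\subset I,\ |S|\ge2}\Bigl\{|S|+\max_JR_{t-1}(J)\Bigr\}, \tag{3.4}
$$

where $J$ ranges over the nonempty connected subsets of $I$ with $|J\cap S|\le1$. This is a variant of the separation game of Llewellyn, Tovey and Trick (1989).

**Proposition 2.** *Assume (3.1), and let $G$ be connected. The least dimension of a convex loss with exponent $\theta$ on $\mathcal U^*_K(G)$ lies between $R_r(G)/2$ and $R_r(G)$. For the product of two total orders with $m$ levels each, so that $k=m^2$, it is of exact order*

$$
k^{2^{r-1}/(2^r-1)}
$$

*as $m\to\infty$ with $r$ fixed.*

A single ordered scale therefore descends through the dimensions $k,k^{1/2},k^{1/3},\dots$, while two crossed scales descend through $k,k^{2/3},k^{4/7},\dots$. The latter exponents were found by Brânzei and Li (2022) for local search on a grid in a fixed number of rounds.

## 4. Losses and searches

Let $\bar p$ be the uniform vector, and let $Z\subset\mathbb R^k$ be the space of vectors whose entries sum to 0. Interiors and orthogonal complements are taken in $Z$. The first reduction does not involve the order at all.

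**Proposition 3.** *Let $\mathcal K\subset Z$ be closed under multiplication by positive scalars, and let $r\ge1$. Suppose a loss of dimension $d$ has exponent $\theta\le r+1$ on $\Delta\cap(\bar p+\mathcal K)$. Then one can attach to each $y\in Z$ subspaces $V_1\subset\dots\subset V_r$ of $Z$, of dimension at most $d$, with the following properties.*

1. *$V_1$ does not depend on $y$. For $t<r$, adding a vector of $V_t^\perp$ to $y$ leaves $V_1,\dots,V_{t+1}$ unchanged.*
2. *The set $y+V_r^\perp$ does not contain two interior points of $\mathcal K$ with different unique modes.*
3. *If every class is the unique mode of some member of $\mathcal K$, then $V_1^\perp$ contains no nonzero member of $\mathcal K$.*

In other words, round $t$ measures the projection of $y$ onto $V_t$, and the result determines what is measured next. The proof examines $H$ near $\bar p+\eta y$ at the successive tolerances $\eta,\eta^2,\dots,\eta^r$. Each power of $\eta$ yields one round.

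For the converse, define a *search* to be a finite decision tree. Each internal node names a set of pairs $(a,b)$ and branches on the signs of the differences $p_a-p_b$. Each leaf names a class. The cost of a node is the rank of its differences as linear functions of $p$. The cost of the search is the largest total cost along a path, and its number of rounds is its depth. It is *correct* on $\mathcal U$ if it returns a mode of $p\in\mathcal U$ whenever it encounters no tie.

**Proposition 4.** *Let $\mathcal P$ be a set of pairs of classes, and let $K\ge1$. Suppose every $p\in\mathcal U$ satisfies (2.2) on $\mathcal P$, except possibly for one pair containing a mode. Suppose a search of cost at most $d$ and at most $r$ rounds is correct on $\mathcal U$, uses only pairs from $\mathcal P$, and names at least two pairs in its first round. Then for every $\theta>r$ there is a finite convex loss on $\mathbb R^d$ with exponent $\theta$ on $\mathcal U$.*

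## 5. Discussion

For regular unimodal probabilities, the question of Wu and Lange (2010) has a graded answer. The simplex has the right dimension if a square root bound is demanded. Far smaller codes exist if a weaker power is acceptable, and on trees the possible savings occur only as the exponent passes an integer.

Like Fisher consistency, inequality (2.1) measures excess loss against arbitrary functions of the predictors. It does not promise that linear functions approximate the minimizers well, and we make no empirical claims for the new losses. Their constants $C$ depend on $k$, $K$, and $\theta$ and may be large.

Several questions remain. We have not tried to optimize the threshold for $K$ in (3.1). For graphs with cycles, we do not know whether the factor of 2 can be removed or whether separation of neighboring classes alone suffices. It would also be useful to learn how lasso and Euclidean penalties behave when one coordinate serves several comparisons.

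## Appendix: Proofs

### A.1. Proof of Proposition 3

The function $H$ is concave and is continuous at positive vectors. For $v\in Z$ with $p\pm v\in\Delta$, put

$$
\Gamma_p(v)=2H(p)-H(p+v)-H(p-v).
$$

This is a nonnegative, even, convex function of $v$ that vanishes at 0. The identity $\rho(u,p+v)+\rho(u,p-v)=2\rho(u,p)+\Gamma_p(v)$ gives

$$
\rho(u,p+v)\le2\rho(u,p)+\Gamma_p(v). \tag{A.1}
$$

All base points $p$ below lie within distance $1/(4k)$ of $\bar p$. For $h\ge0$ define the compact, convex, symmetric set

$$
M(p,h)=\{v\in Z:\ \|v\|\le1/(4k),\ \Gamma_p(v)\le h\}.
$$

Convexity implies

$$
M(p,h)\subset M(p,\lambda h)\subset\lambda M(p,h),\qquad\lambda\ge1. \tag{A.2}
$$

The first lemma is essentially due to Ramaswamy and Agarwal (2016); see also Finocchiaro, Frongillo and Waggoner (2021). The second adapts the overlap property of Macbeath regions [Ewald, Larman and Rogers (1970)].

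**Lemma 1.** *$M(p,0)$ contains the ball of radius $1/(4k)$ in a subspace of $Z$ of codimension at most $d$.*

*Proof.* If the domains of finitely many proper convex functions share a relative interior point, the conjugate of their sum is the infimal convolution of their conjugates, and the infimum is attained [Rockafellar (1970), Theorem 16.4]. Apply this at the origin to the functions $p_jL_j$. We obtain $g_j\in\mathbb R^d$ and $c_j\in\mathbb R$ with

$$
L_j(u)\ge\langle g_j,u\rangle+c_j,\qquad\sum_jp_jg_j=0,\qquad H(p)=\sum_jp_jc_j.
$$

If $\sum_jv_jg_j=0$, then $H(p\pm v)\ge\sum_j(p_j\pm v_j)c_j$. Hence $\Gamma_p(v)=0$. ∎

**Lemma 2.** *If $2w\in M(p,h)$, then $\frac13M(p,h)\subset M(p+w,h)\subset2M(p,h)$.*

*Proof.* The point $p\pm v/2$ is the midpoint of $p+w\pm v$ and $p-w$. Concavity therefore gives

$$
\Gamma_p(v/2)\le\tfrac12\Gamma_{p+w}(v)+\Gamma_p(w).
$$

Since $\Gamma_p(w)\le h/2$, the second inclusion follows. Concavity also gives $2H(p+w)+H(p-2w)\le3H(p)$, which says that $\Gamma_{p+w}(w)\le\Gamma_p(2w)\le h$. Now exchange the roles of $p$ and $p+w$ in the display. For $v\in M(p,h)$ we get $\Gamma_{p+w}(v/2)\le3h/2$, and so $\Gamma_{p+w}(v/3)\le h$. ∎

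Let $y^t$ denote the projection of $y$ onto $V_t$. Along with $V_t$ we construct sequences

$$
\eta_n\downarrow0,\qquad y_n\to y^t,\qquad h_n=o(\eta_n^t),\qquad p_n=\bar p+\eta_ny_n,
$$

such that $M(p_n,h_n)$ converges in the Hausdorff metric to a set spanning $V_t^\perp$. These sequences will depend on $y$ only through $y^1,\dots,y^t$. Convergent subsequences of the sets exist by the Blaschke selection theorem. By Lemma 1, every limit spans a subspace of codimension at most $d$.

*The first round.* Let $V_1^\perp$ be the span of $M(\bar p,0)$, and choose a basis $v_i$ of it with $2v_i\in M(\bar p,0)$. Take $\eta_n=1/n$, $y_n=y^1$, and $h_n=\max_i\Gamma_{p_n}(v_i)$ for large $n$. An empty maximum is 0.

The function $H$ is affine on the segment from $\bar p-2v_i$ to $\bar p+2v_i$. An affine majorant of $H$ that touches it at one interior point of the segment must touch it along the whole segment. Thus $H$ has the same supergradients at $\bar p$ and $\bar p\pm v_i$, and hence the same directional derivatives. The first-order terms in $\Gamma_{\bar p+\eta y^1}(v_i)$ cancel, so $h_n=o(\eta_n)$. A subsequential limit of $M(p_n,h_n)$ contains each $v_i$, and by continuity it lies in $M(\bar p,0)$. It therefore spans $V_1^\perp$.

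*Later rounds.* Suppose round $t$ has been constructed. For each $w\in V_t^\perp$ there are vectors $w_n\to w$ with

$$
\Gamma_{p_n}(2\eta_nw_n)=O(\eta_nh_n). \tag{A.3}
$$

Indeed, the limit set contains $cw$ for some $c>0$. Choose $w_n\to w$ with $cw_n\in M(p_n,h_n)$ and use convexity.

If $t<r$, pass to a subsequence on which $M(p_n,\eta_nh_n)$ converges, and let $V_{t+1}^\perp$ be the span of the limit. Then $V_t\subset V_{t+1}$, and $V_{t+1}$ depends only on $y^1,\dots,y^t$. This gives property 1.

Apply (A.3) to $w=y^{t+1}-y^t$, and put $y_n'=y_n+w_n$, $p_n'=\bar p+\eta_ny_n'$, and $h_n'=\eta_nh_n$. By Lemma 2 and (A.2), each of $M(p_n,h_n')$ and $M(p_n',h_n')$ lies in a fixed multiple of the other. Along a further subsequence, $M(p_n',h_n')$ thus converges to a set spanning $V_{t+1}^\perp$. This completes the induction.

*Property 2.* Suppose $y^r+w$ and $y^r+w'$ are interior points of $\mathcal K$ with different unique modes, where $w,w'\in V_r^\perp$. Use the sequences of round $r$ and (A.3) to form $q_n=p_n+\eta_nw_n$ and $q_n'=p_n+\eta_nw_n'$. Both eventually lie in $\Delta\cap(\bar p+\mathcal K)$. Choose $u_n$ with $\rho(u_n,p_n)\le\eta_n^{r+2}$. By (A.1),

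$$
\rho(u_n,q_n)+\rho(u_n,q_n')=o(\eta_n^{r+1}).
$$

Since $\theta\le r+1$, the right side of (2.1) is $o(\eta_n)$ at both points. Whatever class $\psi(u_n)$ is, the left side is at least a positive constant times $\eta_n$ at one of them. This is a contradiction.

*Property 3.* Suppose $0\ne v\in\mathcal K\cap V_1^\perp$. Scale $v$ into $M(\bar p,0)$, and pick a class $i$ that is not a mode of $v$. Take $q_n\to\bar p$ in the family with unique mode $i$. By (2.1), we can choose $u_n$ with $\rho(u_n,q_n)\to0$ and $\psi(u_n)=i$.

After adding a constant we may assume $L_j\ge0$. The expected loss of $u_n$ under $\bar p$ is then at most $\max_j(\bar p_j/q_{nj})$ times its expected loss under $q_n$. Hence $\rho(u_n,\bar p)\to0$. Now (A.1) gives $\rho(u_n,\bar p+v)\to0$, which contradicts (2.1). ∎

### A.2. Proof of Proposition 4

The left side of (2.1) is at most 1, so a loss with exponent $\theta$ has every larger exponent. We may therefore assume that $\beta=\theta/r$ lies in $(1,2]$.

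*The gate.* Consider a node that names a set $P$ of pairs. Let $\delta(p)\in\mathbb R^P$ be the vector of its differences, and let $W$ be the range of the linear map $\delta$. The dimension of $W$ is the cost of the node. On $W$ define

$$
F(z)=\frac1\beta\sum_{i\in P}|z_i|^\beta,\qquad
\Phi(u)=\max_{z\in W}\{\langle u,z\rangle-F(z)\}.
$$

Both functions are strictly convex, continuously differentiable, and superlinear. The map $z(u)=\nabla\Phi(u)$ inverts $\nabla F$, with all gradients taken in $W$.

Call $u$ a *wall point* if some $z_i(u)$ vanishes. Away from wall points $z(u)$ is smooth. There we let $\sigma(u)$ be its pattern of signs and put

$$
s(u)=f(z(u)),\qquad f(z)=\Bigl(\sum_i|z_i|^{-\beta}\Bigr)^{-1}.
$$

At wall points put $s(u)=0$. Let $q=\beta/(\beta-1)$.

**Lemma 3.** *Suppose $b(u)$ depends only on $\sigma(u)$ and $|b|\le1/(10q)$. Then $bs$ is continuously differentiable, the $i$th entry of its gradient is at most $|z_i(u)|/10$ in absolute value, and $\Phi/2+bs$ is convex.*

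*Proof.* First work away from wall points. For $y\in W$ put $\|y\|_z=\max_i|y_i/z_i|$. Since $f\le|z_i|^\beta$ for each $i$,

$$
F''[y,y]=(\beta-1)\sum_i|z_i|^\beta(y_i/z_i)^2\ge(\beta-1)f\|y\|_z^2.
$$

Direct differentiation also gives

$$
|f'[y]|\le\beta f\|y\|_z,\qquad
|f''[y,y]|\le2\beta^2f\|y\|_z^2,\qquad
|F'''[y,y,g]|\le F''[y,y]\,\|g\|_z.
$$

By the chain rule, $g=\nabla s(u)$ satisfies $F''[g,y]=f'[y]$ for all $y\in W$. Taking $y=g$ yields $\|g\|_z\le q$, which is the asserted gradient bound. It also yields $F''[g,g]\le\beta qf$, and hence $g_i^2\le q^2f|z_i|^{2-\beta}$. Thus $s$ and $\nabla s$ tend to 0 at wall points. By the mean value theorem, $bs$ is continuously differentiable, with gradient 0 at those points.

Now let $u$ move along a line, and denote derivatives by dots. Away from wall points, differentiating $u=\nabla F(z)$ twice gives $F''[\ddot z,\cdot]=-F'''[\dot z,\dot z,\cdot]$. Consequently

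$$
\ddot\Phi=F''[\dot z,\dot z],\qquad
\ddot s=f''[\dot z,\dot z]-F'''[\dot z,\dot z,g],
$$

and so $|\ddot s|\le(2\beta+1)q\ddot\Phi\le5q\ddot\Phi$. The derivative of $\Phi/2+bs$ is therefore nondecreasing on each interval free of wall points. At wall points it equals the nondecreasing function $\dot\Phi/2$. To compare its values at two points of the line, pass through the first and last wall points between them, if any. This proves convexity. ∎

*The loss.* We attach to each search a loss and a way of decoding a prediction. Decoding produces estimates $z_i$ of the differences at the root, follows their signs to a child, and repeats. It ends at a leaf or at a node with a zero estimate. For $0<m\le1$, call an estimate *$m$-accurate* if

$$
|z_i-\delta_i(p)|\le\tfrac12\max\{m,|z_i|\}. \tag{A.4}
$$

**Lemma 4.** *For a search of cost at most $d$ and at most $r$ rounds, there are finite convex functions $L_j$ on $\mathbb R^d$ that are bounded below, a Borel decoding, and a constant $c>0$ with two properties. First, one fixed ball contains a minimizer of the expected loss for every $p\in\Delta$. Second, if a prediction has $\rho<cm^{r\beta}$, then all its decoded estimates are $m$-accurate, up to and including the first round in which some $|z_i|<m$.*

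*Proof.* We use induction on $r$. A leaf carries the zero loss. Suppose the children $\sigma$ of the root carry losses $L^\sigma_j$. By ignoring extra coordinates, regard them as defined on a common space of dimension $d-\dim W$. Let $B$ be a closed ball containing the minimizers supplied by induction, and let $\pi$ be projection onto $B$. Multiply the losses by a positive constant so that they are 1-Lipschitz on $B$. For $\|a\|\le1$ put

$$
\ell^\sigma_j(a)=\max_{v\in B}\{\langle a,v\rangle-L_j^\sigma(v)\}.
$$

The minimax theorem gives

$$
\max_{\|a\|\le1}\{\langle a,v\rangle-\ell_j^\sigma(a)\}
=\min_{v'\in B}\{L_j^\sigma(v')+\|v-v'\|\}\ \ge\ L_j^\sigma(\pi v), \tag{A.5}
$$

with equality for $v\in B$. Choose $\gamma>0$ so that $\gamma|\ell^\sigma_j(a)|$ and $\gamma|L_j^\sigma(v)|$ are at most $1/(10q)$ for $\|a\|\le1$ and $v\in B$. With $e_j$ the $j$th coordinate vector of $\mathbb R^k$, define

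$$
L_j(u,v)=\Phi(u)-\langle u,\delta(e_j)\rangle
+\max_{\|a\|\le1}\bigl\{\langle a,v\rangle-\gamma s(u)\ell_j^{\sigma(u)}(a)\bigr\}.
$$

For each fixed $a$ the whole expression is convex by Lemma 3, so $L_j$ is convex. The convex function $\Phi/2+bs$ of that lemma has value and gradient 0 at the origin and is therefore nonnegative. Taking $a=0$ now shows that $L_j$ is bounded below.

The root estimates are $z(u)$. If $s(u)>0$, we pass the prediction $\hat v=\pi(v/[\gamma s(u)])$ to child $\sigma(u)$.

Fix $p$, and let $H^\sigma$ and $\rho^\sigma$ refer to the children. By (A.5), minimizing the expected loss over $v$ leaves

$$
\Psi(u)=\Phi(u)+\gamma H^{\sigma(u)}(p)s(u)-\langle u,\delta(p)\rangle.
$$

This function is coercive, and Lemma 3 applies to its middle term. At its minimizer $u^*$, the vector $z^*=z(u^*)$ satisfies

$$
|z_i^*-\delta_i(p)|\le|z_i^*|/10. \tag{A.6}
$$

Hence $u^*$ is bounded uniformly in $p$. A minimizing $v$ can be taken in $\gamma s(u^*)B$, which proves the first property. Moreover, (A.5) gives

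$$
\rho((u,v),p)\ge\Psi(u)-\Psi(u^*)+\gamma s(u)\rho^{\sigma(u)}(\hat v,p), \tag{A.7}
$$

where the last term is 0 at wall points.

Write $z=z(u)$. Convexity of $\Psi-\Phi/2$, followed by conjugacy, yields

$$
\begin{aligned}
\Psi(u)-\Psi(u^*)&\ge\tfrac12\{\Phi(u)-\Phi(u^*)-\langle z^*,u-u^*\rangle\}\\
&=\tfrac12\{F(z^*)-F(z)-\langle\nabla F(z),z^*-z\rangle\}\\
&\ge\frac{\beta-1}4\sum_{i:\,z_i\ne z_i^*}(z_i^*-z_i)^2\max\{|z_i^*|,|z_i|\}^{\beta-2}.
\end{aligned}
$$

Suppose (A.4) fails at $i$. Put $\mu=\max\{m,|z_i|\}$ and $D=|z_i^*-z_i|$. By (A.6), $\mu/2<D+(\mu+D)/10$. Thus $D>\mu/3$ and $\max\{|z_i^*|,|z_i|\}\le4D$. The last display is then at least a positive constant times $m^\beta$. For small $c$ this contradicts $\rho<cm^{r\beta}$, so the root estimates are accurate.

If all $|z_i|\ge m$, then $s(u)\ge m^\beta/|P|$. Inequality (A.7) gives $\rho^{\sigma(u)}(\hat v,p)<c|P|\gamma^{-1}m^{(r-1)\beta}$. For small $c$ the induction hypothesis applies. ∎

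*The assignment rule.* Let $\tau$ be the largest absolute root estimate divided by $4K$. Follow the decoding. At the first estimate with $|z_i|\le\tau$, stop and return the member of that pair favored by the sign of $z_i$, breaking a tie in a fixed way. If no such estimate occurs, return the class at the leaf.

Let $p\in\mathcal U$, and suppose the returned class falls short of the largest probability by $\varepsilon>0$. Put $\omega=\operatorname{osc}(p)\ge\varepsilon$ and $m=\varepsilon/(6K^2)$. We show that $\rho\ge cm^{r\beta}$, which is (2.1).

Assume otherwise. Accuracy implies $|\delta_i|\le\frac32\max\{m,|z_i|\}$ and $|z_i|\le\max\{m,2|\delta_i|\}$. At least one root pair is not exceptional and has $|\delta_i|\ge\omega/K$. The largest absolute root estimate therefore lies between $2\omega/(3K)$ and $2\omega$, and

$$
m\le\tau\le\omega/(2K).
$$

By Lemma 4, every estimate that the rule inspects is accurate.

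If the rule reaches a leaf, all these estimates exceed $m$ in absolute value. The true differences are then nonzero and have the estimated signs, so the leaf is a mode. This contradicts $\varepsilon>0$.

If the rule stops at pair $i$, then $|\delta_i|\le3\tau/2<\omega/K$. The pair is thus exceptional and contains a mode. The rule returned its other member, so $|z_i-\delta_i|=|z_i|+\varepsilon$. This contradicts (A.4). ∎

### A.3. Proofs of Propositions 1 and 2

*Upper bounds.* On a tree, unimodality places all modes on the higher side of any untied edge. The recursion (3.2) therefore describes a correct search of cost $d_r(G)$. Apply Proposition 4 with $\mathcal P$ the set of edges.

On a general graph, maintain a connected set $I$ and a current leader $a$ with $\{j:p_j\ge p_a\}\subset I$. In each round choose $S$ according to (3.4) and compare all pairs in $S\cup\{a\}$, at cost at most $|S|$. Let $a'$ be the winner. Delete $S\setminus\{a'\}$ from $I$, and let $J$ be the component containing $a'$. In the absence of ties, the connected set $\{j:p_j\ge p_{a'}\}$ avoids the deleted classes and hence lies in $J$. Also $|J\cap S|\le1$, so the search continues with $J$ and $a'$.

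Start with all classes and with a leader outside the first set $S$, if there is one. The first round then involves at least three classes. Proposition 4, with $\mathcal P$ the set of all pairs, gives the bound $R_r(G)$.

*Lower bounds.* Each of our families has the form $\Delta\cap(\bar p+\mathcal K)$, where $\mathcal K\subset Z$ is defined by the same shape conditions. Given a loss of dimension $d$ and exponent $\theta$, take the subspaces of Proposition 3 and put $V_0=\{0\}$.

We choose $y$ adversarially. After round $t$ we hold a vector $y$, a connected set $I_t$, and a linear map $T_t:\mathbb R^{I_t}\to V_t^\perp$ with the following properties, where $g_t=(2k)^{-t^2}$.

- The vector $y$ is constant on $I_t$ and smaller elsewhere. Every class outside $I_t$ has a higher neighbor. Any two entries not both in $I_t$ differ by at least $g_t$.
- For each $\phi\in\mathbb R^{I_t}$, the difference $T_t\phi-\phi$ is constant on $I_t$, and $\operatorname{osc}(T_t\phi)\le(2k)^{2t}\operatorname{osc}(\phi)$.

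Initially $y=0$, $I_0$ contains all classes, and $T_0$ subtracts the mean.

For any nonempty connected $J\subset I_t$ we can *move to $J$* as follows. Let $\phi$ be 0 on $J$ and $-1,-2,\dots$ on the other classes of $I_t$, listed in order of their distance from $J$ within $I_t$. Add $g_{t+1}T_t\phi$ to $y$. The added vector has oscillation at most $k(2k)^{2t}g_{t+1}=g_t/2$. Hence the first property holds with $J$ and $g_{t+1}$. The move lies in $V_t^\perp$, so for $t<r$ it does not alter $V_1,\dots,V_{t+1}$.

It remains to choose $I_{t+1}$ and $T_{t+1}$. The subspace

$$
N=\{\phi\in\mathbb R^{I_t}:T_t\phi\in V_{t+1}^\perp\}
$$

contains the constants and has codimension $j\le\dim V_{t+1}-\dim V_t$. If $j=0$, keep the same set and map. This case is harmless because $Q_t$ and $R_t$ are nonincreasing in $t$.

Suppose $j\ge1$. In any coordinates, a subspace of codimension $j$ can be described by expressing $j$ pivot coordinates as linear combinations of the others, with coefficients in $[-1,1]$. To see this, choose a minor of largest absolute value in the defining equations and apply Cramer's rule. We use this fact in two ways.

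(a) *Trees.* Use edge differences as coordinates modulo constants, and let $E$ be the set of $j$ pivot edges. Let $J$ be any component of $I_t$ after deleting $E$. Extend $\phi\in\mathbb R^J$ to a member of $N$ by setting the nonpivot differences outside $J$ to 0 and solving for the pivots. Every difference is at most $k\operatorname{osc}(\phi)$ in absolute value, so oscillation grows by a factor of at most $k^2$.

(b) *General graphs.* Use the entries as coordinates. Let $A$ be the set of pivots, with equations $\phi_a=\sum_{i\notin A}c_{ai}\phi_i$ for $a\in A$. Since $N$ contains the constants, each $a$ has a partner $i(a)\notin A$ with $c_{a,i(a)}\ge1/k$. Let $S$ consist of the pivots and their partners, so that $2\le|S|\le2j$.

Take any connected $J\subset I_t$ with $|J\cap S|\le1$, and let $\phi\in\mathbb R^J$. Subtract a constant so that $\phi$ vanishes at the pivot in $J$, if there is one, and at a fixed member of $J$ otherwise. Set the nonpivot entries outside $J$ to 0. If $J$ contains a pivot $a$, then $i(a)\notin J$, and we reset that entry to satisfy the equation for $a$. Its absolute value is at most $k^2\operatorname{osc}(\phi)$. Finally solve for the remaining pivots. Every entry is at most $2k^2\operatorname{osc}(\phi)$ in absolute value, so oscillation grows by a factor of at most $4k^2$.

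In either case, composing this linear extension with $T_t$ gives a valid $T_{t+1}$ for $I_{t+1}=J$. Among the permitted sets $J$, choose one maximizing $Q_{r-t-1}(J)$ in case (a) or $R_{r-t-1}(J)$ in case (b), and move to it.

The final set $I_r$ must be a single class. Otherwise we could move once more, to either of two different singletons. The two resulting vectors would lie in $y+V_r^\perp$ and have different unique modes. In each, every nonmodal class has a higher neighbor, the oscillation is at most $\sum_{t=0}^rg_t/2<1$, and all entries differ by at least $g_{r+1}\ge1/K$. Both would be interior points of $\mathcal K$, contrary to Proposition 3.

Summing along (3.4) now gives $R_r(G)\le2\dim V_r\le2d$. Summing along (3.2) gives $d_r(G)\le d$, provided the first pivot set has at least two edges. Its size is $\dim V_1$. Every class $i$ is the unique mode of a member of $\mathcal K$, namely the centered negative graph distance from $i$. By property 3 of Proposition 3, it is enough to show that every hyperplane of $Z$ contains a nonzero member of $\mathcal K$.

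Write the equation of the hyperplane in edge differences, and let $e$ be an edge whose coefficient is largest in absolute value. Let every other edge rise by 1 toward $e$, and solve the equation for the difference across $e$. That difference is at most $k-2$ in absolute value. The resulting vector is unimodal, has a mode in $e$, and has oscillation at most $2k\le K$. It is nonzero because $k\ge3$. Hence $\dim V_1\ge2$, and both lower bounds are proved.

*Total orders.* Deleting $n-1$ edges from a path on $m$ classes leaves a component with at least $\lceil m/n\rceil$ classes. Even spacing attains this bound with at most $n-1$ edges. Iteration gives (3.3).

*Two crossed scales.* Let $G$ be the $m\times m$ grid, and put $R=R_r(G)$ and $\lambda=m^{2^r/(2^r-1)}$. Against optimal choices of $S$ in (3.4), let $I_{t+1}$ be a largest component of $I_t\setminus S$, or a singleton if that set is empty.

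A set $C$ of lattice points has at least $4\sqrt{|C|}$ boundary edges. Every boundary edge of a component of $I_t\setminus S$ either leaves the grid or ends at one of the at most $R$ classes chosen so far. Summing over components gives $\sum_C\sqrt{|C|}\le R+m$. Therefore

$$
|I_t|\le R+(R+m)\sqrt{|I_{t+1}|}\le(2R+m)\sqrt{|I_{t+1}|}.
$$

Since $|I_0|=m^2$ and $|I_r|=1$, iteration yields $2R+m\ge\lambda$.

Conversely, suppose $I$ lies in a square of side $a$. Tile that square by boxes of side at most $b$, and let $S$ consist of the classes of $I$ that border another tile. Then $|S|\le4a^2/b$, and every connected $J\subset I$ with $|J\cap S|\le1$ lies in one tile. If $|S|<2$, the round can be skipped. Use the successive sides $a_t=\lceil\lambda(m/\lambda)^{2^t}\rceil$, which run from $a_0=m$ to $a_r=1$. Each round costs at most $16\lambda$. Thus

$$
(\lambda-m)/2\le R_r(G)\le16r\lambda,\qquad \lambda=k^{2^{r-1}/(2^r-1)}.
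$$

This completes the proofs. ∎
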